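# SHARP MIXING TIMES AND OPTIMAL VISITING SCHEMES FOR PRODUCT MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60J10.

Key words and phrases. Product Markov chain, mixing time, visiting scheme, de-Poissonization, Metropolis sampler.

ABSTRACT. A product-type Markov chain updates one randomly chosen coordinate at each step. For finite ergodic components whose mixing times have sum $\kappa$, Mathé bounded the mixing time of an optimized visiting scheme by about $8\kappa(H+3)$, where $H$ is the entropy of the normalized component mixing times. We determine the optimal mixing time for every such family, reversible or not, up to an additive error $O(\kappa)$, and give a scheme which attains it up to this error. The main tool is a comparison with continuous time whose constants do not depend on the dimension. We also show that the best possible replacement for the leading constant $8$ is $2\mathrm e/(2\mathrm e-1)$.

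An application to Metropolis samplers with separable energy on grids closes the paper.

## 1. INTRODUCTION, PRELIMINARIES

Let $X_1,\dots,X_d$ be finite sets with at least two points each. Let $P_j$ be an irreducible transition matrix on $X_j$ with invariant distribution $\pi_j$. A *visiting scheme* is a probability vector $\rho$ with positive entries. It defines the product-type chain

$$P_\rho:=\sum_{j=1}^d\rho_j\tilde P_j$$

on $\prod_jX_j$, where $\tilde P_j$ applies $P_j$ to the $j$-th coordinate. Its invariant distribution is $\Pi=\bigotimes_j\pi_j$.

For a signed or complex measure put $\|\lambda\|:=\frac12\sum_x|\lambda(x)|$, and for transition matrices put $d(P,Q):=\max_x\|\delta_xP-\delta_xQ\|$. A distribution is identified with the matrix having it in every row. If $P$ is irreducible with invariant distribution $\Pi$, we write $d_k(P):=d(P^k,\Pi)$ and

$$K(P):=\min\{k\ge1:\ d_k(P)\le\varepsilon\},\qquad \varepsilon:=\frac1{2\mathrm e}.$$

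This *mixing time* is finite exactly when $P$ is aperiodic, that is, ergodic. Let $K_j:=K(P_j)$ and $K_*:=\min_jK_j$. For ergodic components let $\kappa:=\sum_jK_j$ and $\sigma_j:=K_j/\kappa$, and write $H(\sigma):=-\sum_j\sigma_j\log\sigma_j$.

Mathé [12, Theorems 1 and 2], extending his earlier work on groups, gave for ergodic components the bounds

$$K(P_\rho)\le8\Big(\max_j\frac{K_j}{\rho_j}\Big)(2+\lfloor\log d\rfloor),\qquad \inf_\rho K(P_\rho)\le\lfloor8\kappa(H(\sigma)+3)\rfloor+1. \tag{1}$$

He pointed out that a corresponding lower bound was missing.

Much of the later work concerns the continuous-time chain $P^{[t]}:=\mathrm e^{t(P-I)}$, for which the coordinates of a product are independent. See [7] and [10, Ch. 20] for spectral estimates and [1, 11] for cutoff. Closest to us are Lacoin [9], who credits Peres with the use of the Hellinger distance, and Chen and Kumagai [3, 4], who treat given weights by means of that distance. The Hellinger product formula fails in discrete time, and [4] returns to discrete time for lazy chains through the comparison in [5]. A discrete-time upper bound in terms of component mixing times at higher accuracy is [2, Theorem 7.1].

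To state our results, let $h(\mu,\nu):=1-\sum_x\sqrt{\mu(x)\nu(x)}$ be the squared Hellinger distance, and put

$$h_j(t):=\max_{\xi\in X_j}h(\delta_\xi P_j^{[t]},\pi_j),\qquad T_j(u):=\min\{t\ge0:\ h_j(t)\le u\}.$$

Throughout, $C$ denotes absolute constants, which we do not optimize. Our main result, Theorem 2, implies that for all ergodic components

$$\Big|\inf_\rho K(P_\rho)-\sum_{j=1}^dT_j(\sigma_j)\Big|\le C\kappa. \tag{2}$$

Thus the terms $K_j\log(1/\sigma_j)$ which make up $\kappa H(\sigma)$ are replaced by the correct ones for the components at hand. The gain over (1) can be a factor of order $\log d$. Theorem 1 is the counterpart for a prescribed scheme. Both rest on Proposition 1, which shows that the coordinates of the discrete-time chain become nearly independent after $C\max_jK_j/\rho_j$ steps, with no factor $\log d$.

Theorem 3 answers the worst-case question. For arbitrary prescribed $K_1,\dots,K_d$ it finds the largest possible value of $\inf_\rho K(P_\rho)$ up to $O(\kappa)$, and it gives the optimal leading constants in (1). To our knowledge these results are new.

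We begin with standard facts. In the next two lemmas the state space is an arbitrary finite set with at least two points. Let $c(Q):=\max_{x,y}\|\delta_xQ-\delta_yQ\|$ be the contraction coefficient, and let

$$L(P):=\min\{t\ge0:\ d(P^{[t]},\Pi)\le\varepsilon\},\qquad L_j:=L(P_j).$$

**Lemma 1.** *Let $P$ be irreducible, $K=K(P)$ and $L=L(P)$.*

(a) *We have $d(P^{[t]},\Pi)\le\mathrm e^{-\lfloor t/L\rfloor}$, $d(P^{[2t]},\Pi)\le2d(P^{[t]},\Pi)^2$ and $L\ge1/3$.*

(b) *If $K<\infty$ and $N$ is Poisson or binomial with mean $t$, then $\mathbb E\,d_N(P)\le\mathrm e^{1-3t/(5K)}$. In particular $L\le5K$.*

(c) *If $K<\infty$, then $1-d(P^{[K]},\Pi)\ge2/5$.*

*Proof.* If $Q$ and $R$ preserve $\Pi$, then $d(QR,\Pi)\le c(R)\,d(Q,\Pi)$ and $c(R)\le2d(R,\Pi)$, see [10, Ch. 4]. This gives the first two claims of (a), and also $d_n(P)\le\mathrm e^{-\lfloor n/K\rfloor}$. Starting from a point of mass at most $1/2$ shows $d(P^{[t]},\Pi)\ge\mathrm e^{-t}-1/2$, whence $L\ge1/3$.

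For (b) use $\mathbb Ez^N\le\mathrm e^{-t(1-z)}$ with $z=\mathrm e^{-1/K}$, and $1-z\ge3/(5K)$. For Poisson $N$ we have $d(P^{[t]},\Pi)\le\mathbb E\,d_N(P)$, and $t=5K$ gives $L\le5K$.

For (c) let $N$ be Poisson with mean $K$. For $0\le n<K$,

$$\frac{\mathbb P(N=K+n)}{\mathbb P(N=K-1-n)}=\frac{K^{2n+1}}{(K-n)\cdots(K+n)}\ge1.$$

Hence $\mathbb P(N\ge K)\ge1/2$ and $\mathbb E(1-d_N(P))\ge(1-\varepsilon)/2>2/5$. □

The function $h$ is jointly convex and satisfies

$$\tfrac12\|\mu-\nu\|^2\le h(\mu,\nu)\le\|\mu-\nu\|,\qquad 1-h\Big(\bigotimes_j\mu_j,\bigotimes_j\nu_j\Big)=\prod_j\big(1-h(\mu_j,\nu_j)\big), \tag{3}$$

see [3, Sect. 2.1]. The next lemma is a case of a theorem of Cohen et al. [6]. We include a short proof.

**Lemma 2.** *For every transition matrix $Q$ we have $h(\mu Q,\nu Q)\le c(Q)\,h(\mu,\nu)$.*

*Proof.* For a signed measure let $q(\lambda)$ be the smaller of the masses of $\lambda^+$ and $\lambda^-$, so that $q(\lambda)=\|\lambda\|-\frac12|\sum_x\lambda(x)|$. We can write $\lambda$ as $q(\lambda)$ times a difference of two distributions, plus a measure of constant sign. This gives $q(\lambda Q)\le c(Q)q(\lambda)$. Since $\sqrt{xy}=\frac14\int_0^\infty\min(x,ry)\,r^{-3/2}dr$, we have

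$$h(\mu,\nu)=\frac14\int_0^\infty q(\mu-r\nu)\,r^{-3/2}dr,$$

and the claim follows. □

**Lemma 3.** *The function $h_j$ is nonincreasing. For $t\ge0$, $u>0$ and integers $m\ge0$,*

$$h_j(t+mL_j)\le\mathrm e^{-m}h_j(t),\qquad T_j(u)\le t+L_j\frac{h_j(t)}u .$$

*Proof.* Monotonicity and the first inequality follow from Lemma 2, because $c(P_j^{[L_j]})\le1/\mathrm e$. Consequently $T_j(u)\le t+L_j\lceil\log^+(h_j(t)/u)\rceil$. Finally, $\lceil\log^+x\rceil\le x$ for all $x\ge0$. □

## 2. AN AUXILIARY CHAIN IN CONTINUOUS TIME

The matrices $\tilde P_j$ commute, so $P_\rho^{[t]}=\bigotimes_jP_j^{[\rho_jt]}$. Put

$$\Sigma_\rho(t):=\sum_{j=1}^dh_j(\rho_jt).$$

The starting point may be chosen separately in each coordinate. Therefore (3) gives the known estimate (cf. [3, 9])

$$1-\mathrm e^{-\Sigma_\rho(t)}\le d(P_\rho^{[t]},\Pi)\le\sqrt{2\Sigma_\rho(t)}. \tag{4}$$

The discrete-time chain arises from this one by conditioning on the total number of updates. We shall show that the conditioning has little effect. The first step is to bound what a single coordinate reveals about its own number of updates.

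**Lemma 4.** *Let $P$ be irreducible with invariant distribution $\Pi$, let $t\ge1$, and suppose $d(P^{[t/2]},\Pi)\le\alpha$. Let $N$ be Poisson with mean $t$ and, given $N$, let $Y$ have law $\delta_xP^N$. For real $\theta$ put $b:=t|\mathrm e^{\mathrm i\theta}-1|^2$. Then*

$$\mathbb E\big|\mathbb E(\mathrm e^{\mathrm i\theta N}\mid Y)\big|^2\le\exp\Big(-b\big(1-6\alpha^{2/3}\mathrm e^{4b/3}\big)\Big).$$

*Proof.* Let $\varphi:=\mathbb E\mathrm e^{\mathrm i\theta N}$, so that $|\varphi|^2=\mathrm e^{-b}$, and let $W:=\mathbb E(\mathrm e^{\mathrm i\theta N}\mid Y)-\varphi$. The left-hand side equals $\mathrm e^{-b}+\mathbb E|W|^2$.

For complex $z$ put $p_z(n):=\mathrm e^{-z}z^n/n!$ and $P^{[z]}:=\sum_np_z(n)P^n$. Then

$$\mathbb E(\mathrm e^{\mathrm i\theta N};\,Y=y)=\varphi\,P^{[t\mathrm e^{\mathrm i\theta}]}(x,y).$$

Take $z=t\mathrm e^{\mathrm i\theta}-t/2$. The semigroup property and $\Pi P^{[z]}=\Pi$ yield

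$$\mathbb E|W|=2|\varphi|\,\big\|(\delta_xP^{[t/2]}-\Pi)(P^{[z]}-P^{[t/2]})\big\|\le2\alpha\,\mathrm e^{-b/2}\sum_n|p_z(n)-p_{t/2}(n)|.$$

For $r>0$, direct summation gives

$$\sum_n\frac{|p_z(n)-p_r(n)|^2}{p_r(n)}=\mathrm e^{|z-r|^2/r}-1.$$

For $r=t/2$ the exponent is $2b$. By the Cauchy–Schwarz inequality,

$$(\mathbb E|W|)^2\le4\alpha^2(\mathrm e^b-\mathrm e^{-b})\le8\alpha^2b\,\mathrm e^b.$$

Next let $N'$ be a copy of $N$ independent of $(N,Y)$. Jensen's inequality gives

$$\mathbb E|W|^4\le\mathbb E|\mathrm e^{\mathrm i\theta N}-\mathrm e^{\mathrm i\theta N'}|^4\le|\mathrm e^{\mathrm i\theta}-1|^4\,\mathbb E(N-N')^4\le16b^2,$$

since $\mathbb E(N-N')^4=2t+12t^2$. By Hölder's inequality,

$$\mathbb E|W|^2\le(\mathbb E|W|)^{2/3}(\mathbb E|W|^4)^{1/3}\le6\alpha^{2/3}b\,\mathrm e^{b/3}.$$

Factor out $\mathrm e^{-b}$ and use $1+y\le\mathrm e^y$ to finish. □

Let $j^*$ be any index at which $\rho_j$ is largest, and define

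$$M(\rho):=\max\Big\{\frac{K_{j^*}}{\rho_{j^*}},\ \max_j\frac{L_j}{\rho_j}\Big\}\le5\max_j\frac{K_j}{\rho_j}.$$

This is finite as soon as $P_{j^*}$ is aperiodic.

**Proposition 1.** *If $P_{j^*}$ is aperiodic, then for every $k\ge1$*

$$d(P_\rho^k,P_\rho^{[k]})\le C\exp\Big(-\frac{k}{32M(\rho)}\Big).$$

The proof starts from the classical Fourier formula for conditioning on a sum, cf. [8]. Its last step uses Wiener's device for functions with nonnegative Fourier coefficients.

*Proof.* Assume $j^*=1$, and put $m:=k/M(\rho)$ and $t_j:=k\rho_j$. We may suppose $m\ge24$. Then $t_1\ge t_j\ge mL_j\ge8$ for all $j$, and $t_1\ge mK_1$.

Fix a starting point $x=(\xi_1,\dots,\xi_d)$. Take independent pairs $(N_j,Y_j)$, where $N_j$ is Poisson with mean $t_j$ and, given $N_j$, the variable $Y_j$ has law $\delta_{\xi_j}P_j^{N_j}$. Put $N:=\sum_jN_j$. The vector $Y=(Y_1,\dots,Y_d)$ has law $\delta_xP_\rho^{[k]}$. Given $N=k$, the counts are multinomial and $Y$ has law $\delta_xP_\rho^k$.

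*Step 1: Fourier inversion.* Replace $Y_1$ by a variable with law $\pi_1$ that is independent of everything else. The count $N_1$ is Poisson, and given $N=k$ it is binomial, with mean $t_1$ in both cases. By Lemma 1(b), each of the two laws of $Y$ changes by at most $\mathrm e^{1-3m/5}$. It therefore suffices to bound the distance $D$ between the conditional and unconditional laws of the modified vector, which we again call $Y$.

Write

$$w:=|\mathrm e^{\mathrm i\theta}-1|^2,\qquad Z_j:=\mathbb E(\mathrm e^{\mathrm i\theta N_j}\mid Y_j),\qquad \psi_j(\theta):=\mathbb E|Z_j|^2.$$

Note that $\psi_1=\mathrm e^{-t_1w}$, and that $4\theta^2/\pi^2\le w\le\theta^2$ on $[-\pi,\pi]$. By independence, $\mathbb E(\mathrm e^{\mathrm i\theta N}\mid Y)=\prod_jZ_j$, and this variable has variance $\prod_j\psi_j-\mathrm e^{-kw}$. Bayes' formula, Fourier inversion and $\mathbb P(N=k)\ge1/(\mathrm e\sqrt k)$ now give

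$$D=\frac{\mathbb E\,|\mathbb P(N=k\mid Y)-\mathbb P(N=k)|}{2\,\mathbb P(N=k)}\le\sqrt k\int_{-\pi}^{\pi}\Big(\prod_j\psi_j-\mathrm e^{-kw}\Big)^{1/2}d\theta. \tag{5}$$

*Step 2: low frequencies.* Suppose $t_1w\le m/8$. By Lemma 1(a), Lemma 4 applies to each $j\ge2$ with $\alpha=\mathrm e^{1-m/2}$ and $b=t_jw\le m/8$. Hence

$$\psi_j\le\mathrm e^{-(1-\eta)t_jw},\qquad\eta:=12\,\mathrm e^{-m/6}\le\tfrac12, \tag{6}$$

and this also holds for $j=1$. Since $\sum_jt_j=k$,

$$\prod_j\psi_j-\mathrm e^{-kw}\le\eta\,kw\,\mathrm e^{-kw/2}.$$

These frequencies contribute at most $C\sqrt\eta\le C\mathrm e^{-m/12}$ to the right-hand side of (5).

*Step 3: high frequencies.* Put

$$G(\theta):=\exp\Big(\frac12\sum_j(\psi_j(\theta)-1)\Big),\qquad r:=t_1^{-1/2}.$$

For $|\theta|\le r$ we have $t_jw\le1$, so (6) gives $\psi_j\le1-t_jw/3$. Thus $G\le\mathrm e^{-kw/6}$ there, and $\int_{-r}^rG\le C/\sqrt k$.

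Each $\psi_j$ is the characteristic function of the difference of two copies of $N_j$ that are conditionally independent given $Y_j$. Hence the positive periodic function $G$ has nonnegative, summable Fourier coefficients. The function $\Lambda(\theta):=(1-|\theta|/r)^+$ has nonnegative Fourier transform. Expanding $G$, we obtain for every $\theta_0$

$$\int G(\theta_0+\theta)\Lambda(\theta)\,d\theta\le\int G(\theta)\Lambda(\theta)\,d\theta\le\frac C{\sqrt k}.$$

So the integral of $G$ over *any* interval of length $r$ is at most $C/\sqrt k$.

Using $\psi_j\le\mathrm e^{\psi_j-1}$ for $j\ge2$, we have $(\prod_j\psi_j)^{1/2}\le\mathrm e^{1/2}\mathrm e^{-t_1w/2}G$. The frequencies with $t_1w>m/8$ therefore contribute to (5) at most

$$\mathrm e^{1/2}\mathrm e^{-m/32}\sqrt k\int_{-\pi}^{\pi}\mathrm e^{-t_1\theta^2/\pi^2}G(\theta)\,d\theta\le C\mathrm e^{-m/32}\sum_{n\ge0}\mathrm e^{-n^2/\pi^2}.$$

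Here we split the range into the sets $nr\le|\theta|<(n+1)r$. Adding the three contributions completes the proof. □

## 3. MIXING WITH A PRESCRIBED VISITING SCHEME

The comparison just obtained reduces the discrete-time problem to the function $\Sigma_\rho$.

**Proposition 2.** *There is an absolute integer $m_0\ge1$ such that the following holds for every $\rho$ and every integer $k\ge1$.*

(a) *If $k=K(P_\rho)$, then $\Sigma_\rho(k)\le1$.*

(b) *If $\Sigma_\rho(k)\le\mathrm e^{-m_0}$ and $k\ge m_0M(\rho)$, then $K(P_\rho)\le k$.*

*Proof.* In case (a), estimate (4) and Lemma 1(c) give $\mathrm e^{-\Sigma_\rho(k)}\ge2/5>1/\mathrm e$. In case (b), estimate (4) and Proposition 1 give

$$d_k(P_\rho)\le\sqrt2\,\mathrm e^{-m_0/2}+C\mathrm e^{-m_0/32},$$

which is at most $\varepsilon$ for large $m_0$. □

Let $T(\rho):=\min\{t\ge0:\ \Sigma_\rho(t)\le1\}$.

**Theorem 1.** *For irreducible components and every visiting scheme for which $P_{j^*}$ is aperiodic,*

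$$T(\rho)\le K(P_\rho)\le T(\rho)+C\,M(\rho).$$

*Proof.* For the upper bound take $k=\lceil T(\rho)+m_0M(\rho)\rceil$. Then $k\rho_j\ge\rho_jT(\rho)+m_0L_j$, so $\Sigma_\rho(k)\le\mathrm e^{-m_0}$ by Lemma 3. Now apply Proposition 2(b) and note that $M(\rho)\ge1$. The lower bound is Proposition 2(a). □

Lemma 3 shows that $T(\rho)\le\lceil\log d\rceil M(\rho)$. So Theorem 1 contains the first bound in (1), up to its constant.

## 4. THE OPTIMAL VISITING SCHEME

By Theorem 1 we should distribute a total Hellinger error of $1$ among the components so as to minimize the total time. It turns out that the error can simply be distributed in proportion to the component mixing times.

Choose any numbers $a_j\ge L_j$, and put

$$a:=\sum_ja_j,\qquad s_j:=\frac{a_j}a,\qquad S:=\sum_jT_j(s_j).$$

Number the components so that $K_1=K_*$. Define a scheme by $\bar\rho_j:=t_j/\sum_lt_l$, where

$$t_1:=(m_0+1)(a+K_*),\qquad t_j:=T_j(s_j)+m_0a_j\quad(j\ge2).$$

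**Theorem 2.** *Let the components be irreducible, and let at least one of them be aperiodic. Then*

$$S-a\le\inf_\rho K(P_\rho)\le K(P_{\bar\rho})\le S+C(a+K_*).$$

*If all components are ergodic, the choice $a_j=5K_j$ gives (2).*

*Proof.* Let $\rho$ be any scheme with $k:=K(P_\rho)<\infty$. By Lemma 3,

$$T_j(s_j)\le k\rho_j+\frac{a_j}{s_j}\,h_j(k\rho_j)=k\rho_j+a\,h_j(k\rho_j).$$

Summing over $j$ and using Proposition 2(a), we get $S\le k+a$.

For the upper bound, Lemma 3 with $t=0$ gives $T_j(s_j)\le a$. Hence $t_1$ is the largest of the $t_j$, and $t_j\ge T_j(s_j)+m_0L_j$ holds for every $j$, including $j=1$.

Let $k:=\lceil\sum_jt_j\rceil$, so that $k\bar\rho_j\ge t_j$. Lemma 3 yields

$$\Sigma_{\bar\rho}(k)\le\mathrm e^{-m_0}\sum_js_j=\mathrm e^{-m_0}.$$

Moreover $k\bar\rho_j\ge m_0L_j$ for all $j$ and $k\bar\rho_1\ge m_0K_1$, which means $k\ge m_0M(\bar\rho)$. By Proposition 2(b),

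$$K(P_{\bar\rho})\le k\le S+(2m_0+1)a+(m_0+1)K_*+1.$$

The choice $a_j=5K_j$ is admissible by Lemma 1(b), and it gives $s=\sigma$ and $a=5\kappa$. □

Theorem 2 is an asymptotic formula whenever $S/(a+K_*)\to\infty$. There is also a statement about orders of magnitude which involves only the variation distance. Let

$$L_j(u):=\min\{t\ge0:\ d(P_j^{[t]},\pi_j)\le u\}.$$

**Corollary 1.** *Under the assumptions of Theorem 2, put $s_j:=L_j/\sum_lL_l$ and $V:=\sum_jL_j(\varepsilon s_j)$. Then*

$$\frac V{52}\le\inf_\rho K(P_\rho)\le C(V+K_*).$$

*Proof.* Apply Theorem 2 with $a_j=L_j$. We have $a\le V$, and $S\le V$ by (3). This proves the upper bound.

Now let $k=K(P_\rho)<\infty$. By Lemma 1(b), $L(P_\rho)\le5k$, and passing to marginals gives $L_j\le5k\rho_j$. Thus $a\le5k$ and $S\le k+a\le6k$. For $t=T_j(s_j)+4L_j$, Lemma 1(a), (3) and Lemma 3 give

$$d(P_j^{[2t]},\pi_j)\le4h_j(t)\le4\mathrm e^{-4}s_j\le\varepsilon s_j.$$

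Hence $V\le2S+8a\le52k$. □

**Example.** The term $K_*$ cannot be omitted. Let every component be the chain on $\mathbb Z_2$ which flips with probability $1-\beta$. Under any scheme the sum of the coordinates moves like $P_1$, so $K(P_\rho)\ge K_*$. As $\beta\to0$ we have $K_*\to\infty$, while $V$ stays bounded.

**Example.** Let every component be the chain on $\{0,1\}^n$ which deletes the first bit and appends a fair one. Then $K_j=n$. For $N$ Poisson with mean $t$,

$$h_j(t)\le\mathbb P(N<n)\le\mathrm e^{n-3t/5},$$

so $T_j(1/d)\le2(n+\log d)$. If $n\ge\log d$, then (2) gives $\inf_\rho K(P_\rho)\le C\kappa$. The second bound in (1) exceeds $8\kappa\log d$.

## 5. THE BEST CONSTANTS

We now suppose that only the numbers $K_j<\infty$ are known. The variation distance of a component is guaranteed to fall by a factor $2\varepsilon$ every $K_j$ steps. Adding these distances over the coordinates gives leading constant $1$ in (1) when the $K_j$ are large. This is not optimal, because $h$ decays at the faster rate $\varepsilon$. A related gain for reversible chains, with a different proof, is [9, Lemma 2.3].

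**Lemma 5.** *Let $Q$ be a transition matrix on a finite set with positive invariant distribution $\Pi$, and suppose $d(Q,\Pi)\le\varepsilon=1/(2\mathrm e)$. Then $h(\mu Q^n,\Pi)\le4.1\,\varepsilon^n$ for every distribution $\mu$ and every $n\ge0$.*

*Proof.* The case $n=0$ is trivial. In this proof $\mathbb E$ denotes integration against $\Pi$. Put

$$g(x,y):=\frac{Q(x,y)}{\Pi(y)}-1,\qquad u_n:=\frac{\mu Q^n}\Pi-1.$$

Since $0\le g^-\le1$ and $\Pi$ is invariant,

$$\sum_y\Pi(y)g^\pm(x,y)\le\varepsilon,\qquad\sum_x\Pi(x)g^+(x,y)=\sum_x\Pi(x)g^-(x,y)\le1. \tag{7}$$

We have $u_{n+1}=v_+-v_-$, where $v_\pm(y):=\sum_x\Pi(x)u_n(x)g^\pm(x,y)$. By (7), $\mathbb E|v_\pm|\le\varepsilon\,\mathbb E|u_n|$. As $\mathbb E|u_1|\le2\varepsilon$, it follows that $\mathbb E|u_n|\le(2\varepsilon)^n$ for $n\ge1$. From $\mathbb Eu_n=0$ and $0\le g^-\le1$ we also get the pointwise bound $|v_-|\le\frac12\mathbb E|u_n|$.

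Let $\Phi(u):=u^2/2$ for $|u|\le1$ and $\Phi(u):=|u|-1/2$ otherwise. This function is convex, $\Phi(0)=\Phi'(0)=0$, and $\Phi'$ is $1$-Lipschitz. Therefore

$$\Phi(v_+-v_-)\le\Phi(v_+)+|v_+||v_-|+\tfrac12v_-^2.$$

Jensen's inequality and the second part of (7) give

$$\Phi(v_+(y))\le\sum_x\Pi(x)g^+(x,y)\,\Phi(u_n(x)).$$

Integrating over $y$, we find that $F_n:=\mathbb E\Phi(u_n)$ satisfies

$$F_{n+1}\le\varepsilon F_n+\tfrac34\varepsilon(2\varepsilon)^{2n}\quad(n\ge1),\qquad F_1\le2\varepsilon.$$

Thus

$$\frac{F_n}{\varepsilon^n}\le2+\frac34\sum_{l\ge1}\Big(\frac2{\mathrm e}\Big)^l<4.1.$$

Finally $h(\mu Q^n,\Pi)=\frac12\mathbb E(\sqrt{1+u_n}-1)^2\le\frac12\mathbb E\min(u_n^2,|u_n|)\le F_n$. □

Define

$$\tau_j:=\frac1{1-\varepsilon^{1/K_j}},\qquad\tau:=\sum_j\tau_j,\qquad\omega_j:=\frac{\tau_j}\tau,\qquad\rho_j^*:=\frac{\omega_j(8-\log\omega_j)}{H(\omega)+8}.$$

The scheme $\rho^*$ has the form introduced in [12, Theorem 2], with $\omega$ in place of $\sigma$. Further, let

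$$R(\rho):=\min\Big\{t\ge0:\ \sum_j\mathrm e^{-t\rho_j/\tau_j}\le1\Big\}.$$

**Theorem 3.** *Let $K_1,\dots,K_d$ be positive integers.*

(a) *For all components with these mixing times and every $\rho$,*

$$K(P_\rho)\le\Big\lceil R(\rho)+8\max_j\frac{\tau_j}{\rho_j}\Big\rceil,\qquad K(P_{\rho^*})\le\big\lceil\tau(H(\omega)+8)\big\rceil.$$

(b) *There are two-state components with exactly these mixing times such that, for every $\rho$,*

$$K(P_\rho)\ge R(\rho)\ge\tau H(\omega).$$

*Proof.* (a) Lemma 5 with $Q=P_j^{K_j}$ gives

$$h(\delta_\xi P_j^n,\pi_j)\le4.1\,\varepsilon^{\lfloor n/K_j\rfloor}\le23\,\varepsilon^{n/K_j}.$$

Given the numbers $N_j$ of visits during $k$ steps, the coordinates are independent. Each $N_j$ is binomial with mean $k\rho_j$. By convexity and (3),

$$\tfrac12d_k(P_\rho)^2\le23\sum_j\mathbb E\,\varepsilon^{N_j/K_j}\le23\sum_j\mathrm e^{-k\rho_j/\tau_j}.$$

For both stated choices of $k$ and scheme, the last sum is at most $\mathrm e^{-8}$. Since $46\,\mathrm e^{-8}<\varepsilon^2$, the claims follow.

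(b) Fix $0<\beta<\min\{1/(40d),\,1/\max_j\tau_j\}$. On $\{0,1\}$ let $\pi_j(0):=\beta$. Let $P_j$ draw a fresh sample from $\pi_j$ with probability $1/\tau_j$ and stay put otherwise. Then $d_n(P_j)=(1-\beta)\varepsilon^{n/K_j}$. Since $1-\beta>\varepsilon^{1/K_j}$, we have $K(P_j)=K_j$.

Let $k=K(P_\rho)$, and let $\mathbf 0$ and $\mathbf 1$ be the constant states. Then $\Pi(\mathbf 1)\ge39/40$, while

$$P_\rho^{[k]}(\mathbf 0,\mathbf 1)\le\prod_j\big(1-\mathrm e^{-k\rho_j/\tau_j}\big)\le\exp\Big(-\sum_j\mathrm e^{-k\rho_j/\tau_j}\Big).$$

By Lemma 1(c), the left-hand side is at least $2/5-1/40>1/\mathrm e$. Hence $k\ge R(\rho)$.

The numbers $v_j:=\mathrm e^{-R(\rho)\rho_j/\tau_j}$ have sum at most $1$. Gibbs' inequality therefore gives

$$R(\rho)=\sum_j\tau_j\log(1/v_j)\ge\tau H(\omega). \qquad\square$$

To compare with (1), put $c_0:=2\mathrm e/(2\mathrm e-1)=1.225\ldots$ and $c_\infty:=1/\log(2\mathrm e)=0.590\ldots$. Elementary estimates give

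$$c_\infty K_j\le\tau_j\le\min\{c_0K_j,\ c_\infty K_j+1\}.$$

Two applications of Gibbs' inequality then show

$$c_\infty\kappa H(\sigma)\le\tau H(\omega)\le\min\{c_0,\ c_\infty+1/K_*\}\,\kappa H(\sigma).$$

Also $R(\rho)\le(\log d)\max_j\tau_j/\rho_j$. So for all ergodic components,

$$K(P_\rho)\le\Big\lceil c_0(\log d+8)\max_j\frac{K_j}{\rho_j}\Big\rceil,\qquad K(P_{\rho^*})\le\big\lceil c_0\kappa(H(\sigma)+8)\big\rceil.$$

These bounds are smaller than those in (1) for all values of the parameters. The constant $c_0$ cannot be lowered in either of them: take $K_j\equiv1$, uniform $\rho$ and $d\to\infty$ in Theorem 3(b). If both $K_*$ and $H(\sigma)$ tend to infinity, the worst-case optimal mixing time is asymptotic to $c_\infty\kappa H(\sigma)$.

Theorem 3(b) also explains Mathé's observation that the proportional scheme $\rho=\sigma$ does not give his entropy bound. Indeed $R(\sigma)\ge c_\infty\kappa\log d$. This holds even for $K_j=2^j$, where $H(\sigma)$ stays bounded.

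## 6. APPLICATION: METROPOLIS SAMPLING ON GRIDS

Let $X_j=\mathbb Z_{n_j}$ with $n_j\ge3$. Consider a separable energy $f=\sum_jf_j$ with $\max f_j-\min f_j\le\Delta$ for all $j$. Let $P_j$ be the Metropolis chain for $\pi_j\propto\mathrm e^{-f_j}$ which proposes each neighbor with probability $1/4$ and otherwise stays put. Then $\Pi$ is the Boltzmann distribution of $f$. Write $\gamma_j$ for the spectral gap of $P_j$, and put $s_j:=n_j^2/\sum_ln_l^2$.

**Proposition 3.** *For these samplers,*

$$\Big|\inf_\rho K(P_\rho)-\sum_{j=1}^d\frac{\log(1/s_j)}{2\gamma_j}\Big|\le C\,\mathrm e^{\Delta}\sum_{j=1}^dn_j^2.$$

*Proof.* Fix $j$ and put $B:=\mathrm e^\Delta n_j^2$. Every edge of the cycle carries stationary flow at least $\mathrm e^{-\Delta}/(4n_j)$. So each real function $g$ with $\pi_j$-mean zero satisfies

$$\|g\|_\infty^2\le\Big(\frac12\sum_\xi|g(\xi+1)-g(\xi)|\Big)^2\le B\,\langle g,(I-P_j)g\rangle_{\pi_j}.$$

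In particular $1/\gamma_j\le B$.

Apply this inequality to $P_j^{[t]}g$, and use the spectral theorem and duality. The $\chi^2$-divergence of $\delta_\xi P_j^{[t]}$ from $\pi_j$ is then at most

$$B\sup_{\lambda\ge\gamma_j}\lambda\,\mathrm e^{-2\lambda t}.$$

The same bound holds for $P_j^t$ with integer $t$, because the eigenvalues of $P_j$ are nonnegative.

Recall that the variation distance is at most $\frac12\sqrt{\chi^2}$ and that $h\le\frac12\chi^2$. Since $\lambda\mathrm e^{-2\lambda t}\le1/(2\mathrm et)$, we obtain

$$L_j\le2B,\qquad K_j\le\lceil2B\rceil,\qquad h_j(B+t)\le\mathrm e^{-2\gamma_jt}.$$

In the other direction, testing against an eigenfunction at a point of maximal modulus gives $d(P_j^{[t]},\pi_j)\ge\frac12\mathrm e^{-\gamma_jt}$. By (3), $h_j(t)\ge\frac18\mathrm e^{-2\gamma_jt}$. Together these estimates show

$$\Big|T_j(u)-\frac{\log(1/u)}{2\gamma_j}\Big|\le2B\qquad(0<u\le1).$$

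Theorem 2 with $a_j=2\mathrm e^\Delta n_j^2$ completes the proof. □

The test function $\cos(2\pi\xi/n_j)$ shows that $\gamma_j\le2\pi^2\mathrm e^\Delta/n_j^2$. The main term in Proposition 3 is therefore at least $\mathrm e^{-\Delta}H(s)\sum_jn_j^2/(4\pi^2)$. When $\Delta$ is bounded and $H(s)\to\infty$, the proposition gives the optimal mixing time up to a factor $1+o(1)$, however much the mesh sizes vary between directions.
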